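\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\hK}{\widehat{\mathcal K}}
\newcommand{\bj}{\mathbf j}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{How Much Training Does Mutual Information Estimation Need?\\
Minimax Risk and Optimal Allocation for Split-Sample Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
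\maketitle

\begin{abstract}
A split-sample estimator of mutual information fits a function to $N$ training samples and averages it over $M$ evaluation samples. Existing rules for dividing the budget $T=N+M$ optimize an error bound for one method of fitting. We determine the minimax risk over all methods. Suppose that the conditional density of $Y$ given $X$ is positive and $\alpha$-H\"older in $d=d_x+d_y$ variables, and that the law of $X$ is arbitrary. For every $\alpha>0$, the minimax mean squared error has order
\[
T^{-1}+N^{-\frac{4\alpha+d}{2\alpha+d}}+(NT)^{-\frac{4\alpha}{4\alpha+d}}
+N^{-\frac{12\alpha}{4\alpha+d}}+N^{-\frac{4\alpha}{d_x}}.
\]
The first four terms are sharp up to constants, and the last is sharp up to logarithms. Consequently, the Monte Carlo rate $T^{-1}$ is attainable if and only if $\alpha\ge d/4$ and $N\gtrsim T^{\max\{(2\alpha+d)/(4\alpha+d),\,d/(4\alpha)\}}$. This is polynomially less training than the best previous guarantee, which also required $\alpha>d/2$. The optimal allocation changes regime at $\alpha=d/\sqrt8$. To reach it with sublinear training one must overfit: no fit that estimates the log-density ratio at the optimal rate can do so.
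\end{abstract}

\section{Introduction}

The mutual information (MI) between random vectors $X\in\mathbb R^{d_x}$ and $Y\in\mathbb R^{d_y}$ is the mean of a log-density ratio,
\[
I(X;Y)=\E\,\varphi(X,Y),\qquad
\varphi(x,y)=\log\frac{\pi_{Y\mid X}(y\mid x)}{\pi_Y(y)}.
\]
In Bayesian experimental design it is the expected information gain of an experiment \citep{lindley,huan}. If $\varphi$ were known, an average over $T$ samples would estimate it with mean squared error (MSE) of order $T^{-1}$. When only samples are available, a standard remedy is to learn a substitute for $\varphi$ from $N$ of them and to average it over the other $M$ \citep{foster,li2024}. Training is usually much more expensive than averaging, so one would like to know how small $N$ can be.

\citet{li2024} studied this allocation for parametric transport maps and obtained an asymptotic MSE of order $M^{-1}+N^{-2}$. Building on \citet{wang}, \citet{li2026} treated Knothe--Rosenblatt (KR) maps when the conditional density is $\alpha$-H\"older and the law of $X$ is arbitrary. With $d=d_x+d_y$ and $\alpha>d/2$, that paper proves the bound $M^{-1}+N^{-4\alpha/(2\alpha+d)}$. Hence $N\asymp T^{(2\alpha+d)/(4\alpha)}$ suffices for the Monte Carlo rate. Neither work shows that any amount of training is necessary for other methods of fitting.

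The classical theory of smooth integral functionals concerns a single budget. It gives the MSE $T^{-1}+T^{-8\alpha/(4\alpha+d)}$ for H\"older densities \citep{bickel,birge,kp}. Higher-order influence functions extend it to conditional models \citep{robins}, where rough or discrete designs can change the rates \citep{zeng,aronow}. Undersmoothing and sample splitting are also known to help in such problems \citep{newey,mcgrath}. These results do not describe the regime $N\ll M$, in which almost all of the data enter through one average. Unequal sample sizes have been analyzed in testing \citep{dgkr,gerber}, and the leading correction in our estimator is a relative of the bipartite collision statistic of \citet{dgkr}.

\subsection{Contribution}

We solve the allocation problem in the model of \citet{li2026}. Theorem~\ref{thm:main} gives the minimax risk of split-sample estimators as a function of both budgets, for every smoothness and all dimensions. To our knowledge, no such characterization was previously available, even for a uniform design. Three of its five terms are invisible when $N\asymp M$ or take a new form when $N\ll M$. One of them comes from the cubic part of MI.

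Corollary~\ref{cor:allocation} gives the smallest training size that attains the Monte Carlo rate, without logarithmic factors. Corollary~\ref{cor:overfit} shows that accurate density fits cannot reach this size, even if an estimate of their bias is subtracted.

Section~\ref{sec:setup} specifies the model and the estimators. Section~\ref{sec:main} presents the risk bounds, and Section~\ref{sec:allocation} derives the allocation. The construction and the lower-bound arguments are in the appendices.

\section{Problem setup and preliminaries}\label{sec:setup}

\subsection{Model}

Let $Q=[0,1]$ and $d_x,d_y\ge1$. We write the law of $(X,Y)$ on $Q^{d}$ as $P(dx,dy)=\mu(dx)\,p(x,y)\,dy$, so that $p(x,y)=\pi_{Y\mid X}(y\mid x)$. The H\"older norm $\|\cdot\|_{\mathcal H^\alpha}$ is the sum of the supremum norms of the derivatives of order at most $\lceil\alpha\rceil-1$ and the $(\alpha-\lceil\alpha\rceil+1)$-H\"older seminorms of those of top order. Fix $\alpha>0$ and $0<c_0<1<\min\{B_0,B_1\}$.

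\begin{assumption}[Conditional regularity]\label{ass}
The law $\mu$ is any Borel probability measure on $Q^{d_x}$. The function $p$ satisfies $\|p\|_{\mathcal H^\alpha}\le B_0$, $c_0\le p\le B_1$, and $\int p(x,y)\,dy=1$ for all $x$.
\end{assumption}

Let $\mathcal P$ be the set of these laws, and let $P_0\in\mathcal P$ be the uniform law. We write $Pg=\int g\,dP$, so $I=P\varphi$. Following \citet{li2026}, we use the dominating measure $\lambda=\mu\otimes dy$. Its $L^2$ norm is denoted by $\|\cdot\|$ and is equivalent to that of $L^2(P)$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $\alpha,d_x,d_y,c_0,B_0,B_1$. We always take $N$ larger than such a constant. Throughout,
\[
a=\frac{2\alpha}{2\alpha+d},\qquad b=\frac{4\alpha}{4\alpha+d}.
\]

\subsection{Split-sample estimators}

A \emph{training rule} maps $N$ i.i.d.\ samples from $P$, together with auxiliary randomness, to a measurable function $\hat\varphi:Q^d\to\mathbb R$. We call $\hat\varphi$ the \emph{critic}. Given $M$ further independent samples, the estimate is
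\[
\widehat I_{N,M}=\frac1M\sum_{i=1}^M\hat\varphi(X_i',Y_i').
\]
Its MSE, when finite, decomposes as
\begin{equation}\label{eq:mse}
\E(\widehat I_{N,M}-I)^2=\E(P\hat\varphi-I)^2+\frac{\E\Var_P(\hat\varphi)}M .
\end{equation}
We study the minimax risk
\[
\mathcal R(N,M)=\inf_{\text{training rules}}\ \sup_{P\in\mathcal P}\ \E(\widehat I_{N,M}-I)^2 .
\]
A rule may depend on $N$, $M$ and the parameters of $\mathcal P$.

\begin{remark}[Normalized densities]
Transport estimators use critics $\log(\hat q_{Y\mid X}/\hat q_Y)$ built from normalized densities, so our lower bounds apply to them. Normalization alone does not affect the upper bounds either. Suppose $|\hat\varphi|\le A$. Outside a small set $E\subset Q^{d_y}$, put $\hat q_Y=e^{-A}/2$ and $\hat q_{Y\mid X}=e^{\hat\varphi-A}/2$, and spread the remaining masses uniformly on $E$. The log ratio equals $\hat\varphi$ off $E$ and is at most $\log2$ in absolute value on $E$. Its risk tends to that of $\hat\varphi$ as $|E|\to0$. These densities are of course not meant to approximate the true ones.
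\end{remark}

\section{Minimax risk with two budgets}\label{sec:main}

\begin{theorem}[Minimax risk]\label{thm:main}
Let $\alpha>0$, $M\ge1$ and $T=N+M$, and put
\[
r(N,T)=T^{-1}+N^{-1-a}+(NT)^{-b}+N^{-3b}.
\]
There is a constant $C$ such that
\[
r(N,T)+\frac{N^{-4\alpha/d_x}}{\log^{10}N}\ \lesssim\ \mathcal R(N,M)\ \lesssim\ r(N,T)+N^{-4\alpha/d_x}\log^{C}N .
\]
In particular, if $\alpha\ge d/\sqrt8$, then $\mathcal R(N,M)\asymp T^{-1}+N^{-1-a}+(NT)^{-b}$.
\end{theorem}

The following informal calculation explains the terms. Let $\theta$ be the vector of wavelet coefficients of the error of a good density fit, so $\|\theta\|^2\approx N^{-a}$. The leading plug-in bias is quadratic in $\theta$, which produces the squared bias $N^{-2a}$ of \citet{li2026}. Let $\hat\theta$ and $\hat\theta'$ be unbiased estimates of $\theta$ from fresh training data and from the evaluation data. The correction $\sum_{i\le k}\hat\theta_i\hat\theta_i'$ is an average over the evaluation sample, so it can be added to the critic. For $M\ge N$ its MSE is about
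\[
\frac{\|\theta\|^2}N+\frac{k}{NM}+k^{-4\alpha/d}.
\]
This gives the second and third terms. In a cubic correction the evaluation sample can supply only one of the three factors, and the noise in the other two gives $N^{-3b}$. This term exceeds $N^{-1-a}$ exactly when $\alpha<(\sqrt3-1)d/4$. The last term arises because training does not reveal $\mu$ below the scale $N^{-1/d_x}$.

\subsection{Trading bias for accuracy of the critic}

The upper bound comes from a family of rules indexed by the desired bias.

\begin{proposition}[Achievable tradeoff]\label{prop:upper}
There is a constant $C_*$ with the following property. If
\begin{equation}\label{eq:range}
\max\Bigl\{N^{-(1+a)/2},\ N^{-3b/2},\ (N/\log^{C_*}N)^{-2\alpha/d_x}\Bigr\}\le\eps\le N^{-a},
\end{equation}
then some training rule with bounded critics satisfies, for every $P\in\mathcal P$,
\[
\E(P\hat\varphi-I)^2\lesssim\eps^2,\qquad
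\E\|\hat\varphi-\varphi\|^2\lesssim\frac{\eps^{-d/(2\alpha)}}N .
\]
\end{proposition}

The proof is in Appendix~\ref{app:upper}. It truncates a multiscale Taylor expansion, an idea due to \citet{kp} and \citet{robins}. Two further ingredients are needed here. First, the evaluation sample is assigned to the finest factor of every product. Second, the critic must act on evaluation points through a kernel that reproduces polynomials under the unknown measure $\mu$. We obtain an unbiased estimate of such a kernel by inserting the evaluation point into small regression problems formed from training points.

\subsection{Lower bounds}

For a training rule, let $\eps(\hat\varphi)^2=\sup_{P\in\mathcal P}\E(P\hat\varphi-I)^2$. This is the error that remains with infinitely many evaluation samples.

\begin{proposition}[Limits of training]\label{prop:lower}
There is a constant $c>0$ such that every training rule satisfies the following.
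\begin{enumerate}[label=(\roman*)]
\item $\eps(\hat\varphi)^2\gtrsim N^{-1-a}+N^{-3b}+N^{-4\alpha/d_x}\log^{-10}N$.
\item If $\eps(\hat\varphi)\le\eps\le cN^{-b}$, then $\E_{P_0}\Var_{P_0}(\hat\varphi)\gtrsim\eps^{-d/(2\alpha)}/N$.
\end{enumerate}
Moreover, every estimator based on $T$ samples has worst-case MSE $\gtrsim T^{-1}$.
\end{proposition}

Part (ii) shows that the tradeoff in Proposition~\ref{prop:upper} is optimal for $\eps\le cN^{-b}$. The usual reduction to testing does not suffice for these bounds. A critic can separate hypotheses that its training sample cannot distinguish, and the full sample can distinguish hypotheses that no critic separates. The proofs, in Appendix~\ref{app:lower}, use the fact that $P\mapsto P\hat\varphi$ is affine.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $M\ge N$. Let $\eps$ be the larger of $(NM)^{-b/2}$ and the left side of \eqref{eq:range}. Then $\eps\le N^{-a}$ and $\eps^{-d/(2\alpha)}/(NM)\le\eps^2$. Let $I_M^\circ=M^{-1}\sum_i\varphi(X_i',Y_i')$ be the oracle average. Proposition~\ref{prop:upper} gives
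\begin{equation}\label{eq:oracle}
\E(\widehat I_{N,M}-I_M^\circ)^2
=\E(P\hat\varphi-I)^2+\frac{\E\Var_P(\hat\varphi-\varphi)}M\lesssim\eps^2 .
\end{equation}
Since $\varphi$ is bounded, the upper bound follows. If $M<N$, apply this construction to the two halves of the training sample and return the estimate as a constant critic.

For the lower bound, only the term $(NT)^{-b}$ is not immediate from Proposition~\ref{prop:lower}. Put $\eps=c(NT)^{-b/2}\le cN^{-b}$. If $\eps(\hat\varphi)>\eps$, use the first term of \eqref{eq:mse}. Otherwise, part (ii) shows that the second term at $P_0$ is at least a constant times $\eps^{-d/(2\alpha)}/(NT)\asymp(NT)^{-b}$.

Finally, $\alpha\ge d/\sqrt8$ implies $4\alpha/d_x>4\alpha/d\ge1+a$ and $3b>1+a$.
\end{proof}

\section{Optimal sample allocation}\label{sec:allocation}

We now fix the total budget $T$ and ask how much of it must be spent on training. Define
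\[
N_{\min}(T)=
\begin{cases}
T^{d/(4\alpha)},& d/4\le\alpha\le d/\sqrt8,\\[2pt]
T^{(2\alpha+d)/(4\alpha+d)},& \alpha\ge d/\sqrt8 .
\end{cases}
\]

\begin{corollary}[Necessary and sufficient training size]\label{cor:allocation}
Let $N=N(T)$, $M=T-N$ and $T\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item $\mathcal R(N,M)=O(T^{-1})$ if and only if $\alpha\ge d/4$ and $\liminf N/N_{\min}(T)>0$.
\item If $\alpha>d/4$, $N/N_{\min}(T)\to\infty$ and $N/T\to0$, then some training rule satisfies
\[
\sup_{P\in\mathcal P}\bigl|\,T\,\E(\widehat I_{N,M}-I)^2-\Var_P(\varphi)\bigr|\to0 .
\]
It therefore matches the oracle that knows both densities, including the constant.
\end{enumerate}
\end{corollary}

\begin{proof}
The terms $N^{-1-a}$ and $(NT)^{-b}$ are $O(T^{-1})$ exactly when $N$ is at least of order $T^{1/(1+a)}$ and $T^{d/(4\alpha)}$, respectively. As $N\le T$, this forces $\alpha\ge d/4$. The two exponents coincide when $8\alpha^2=d^2$. Under these conditions $3b>1+a$ and $N^{-4\alpha/d_x}=O(T^{-d/d_x})$, so the last two terms of Theorem~\ref{thm:main} are $o(T^{-1})$. This proves (i). In the setting of (ii), the right side of \eqref{eq:oracle} is $o(T^{-1})$, while $\E(I_M^\circ-I)^2=\Var_P(\varphi)/M$.
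\end{proof}

\begin{corollary}[Overfitting is necessary]\label{cor:overfit}
Let $\alpha>d/4$. Suppose that a sequence of training rules satisfies $\sup_P\E\Var_P(\hat\varphi-\varphi)=O(N^{-a})$. If its worst-case MSE is $O(T^{-1})$, then $N$ is at least of order $T^{(4\alpha+d)/(8\alpha)}$, which is polynomially larger than $N_{\min}(T)$.
\end{corollary}

\begin{proof}
Under $P_0$ we have $\varphi=0$. If $\eps(\hat\varphi)\le cN^{-b}$, Proposition~\ref{prop:lower}(ii) gives a variance of order at least $N^{2d/(4\alpha+d)-1}$, which is much larger than $N^{-a}$. Hence $\eps(\hat\varphi)>cN^{-b}$ for large $N$, and \eqref{eq:mse} gives $N^{-2b}=O(T^{-1})$.
\end{proof}

The hypothesis covers rate-optimal density fits that are bounded above and below, such as the KR fits of \citet{li2026}. It still holds if any constant computed from the training data is added to the critic.

As an example, take $d_x=d_y=1$ and $\alpha=2$, the benchmark of \citet{li2026}. The previous guarantee needs $T^{3/4}$ training samples, accurate fits need at least $T^{5/8}$, and the optimal size is $T^{3/5}$. For Lipschitz conditional densities in the same dimensions the previous guarantee does not apply, and the optimal size is $T^{2/3}$. As $\alpha\to\infty$, the exponent tends to $1/2$, in agreement with the parametric bound $M^{-1}+N^{-2}$.

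\section{Conclusion and future work}

The training needed for Monte Carlo accuracy has exact order $N_{\min}(T)$, and the absence of assumptions on the law of $X$ does not increase it. For smooth densities the obstacle is the curvature of MI, which an average cannot follow. For rougher densities it is the variance of a critic that resolves fine scales.

Several questions remain. The logarithmic factor in the design term is undetermined. Our rule uses the value of $\alpha$, and we have not optimized its running time or tested it numerically. The split-sample lower bounds concern i.i.d.\ training data and a single evaluation average. Training at chosen simulator inputs, or nonlinear processing of the evaluation sample, may lead to other allocations.

\section*{AI use statement}
This manuscript, including its proofs, was produced by an AI system.

\appendix

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

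\subsection{Reductions and a pilot fit}

Let $\Phi(t)=t\log t$, $\Psi=P\log p=\int\Phi(p)\,d\lambda$, and $k=\eps^{-d/(2\alpha)}$. We construct $\hat\psi$ with
\begin{equation}\label{eq:goal}
\E(P\hat\psi-\Psi)^2\lesssim\eps^2,\qquad \E\|\hat\psi-\log p\|^2\lesssim k/N .
\end{equation}
This suffices. Indeed, $\pi_Y=\int p(x,\cdot)\,\mu(dx)$ inherits the bounds of Assumption~\ref{ass}, so the law of $(0,Y)$ belongs to $\mathcal P$. If $\hat\psi_Y$ is the output on the sample $(0,Y_i)$, take $\hat\varphi(x,y)=\hat\psi(x,y)-\hat\psi_Y(0,y)$.

Split the training sample into a bounded number of batches of size $n\asymp N$. Let $L=\lceil C_0\log N\rceil$. An event is \emph{negligible} if its probability is at most $N^{-C}$, where $C$ can be made arbitrarily large by increasing $C_0$. The function $\hat\psi$ will always be bounded by a fixed power of $N$, so negligible events can be ignored.

The admissible functions $p$ have an $N^{-a/2}$-net in supremum norm of log-cardinality $O(N^{1-a})$ \citep[Theorem~2.7.1]{vdv}. Choose the net inside the class. On the first batch, let $\bar q$ minimize the empirical mean of $\int g(X,y)^2dy-2g(X,Y)$ over the net. The excess of this loss over its value at $p$ is bounded, has mean $\|g-p\|^2$, and has variance $O(\|g-p\|^2)$. Bernstein's inequality and a union bound give
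\begin{equation}\label{eq:pilot}
f:=p-\bar q,\qquad \|f\|_{\mathcal H^\alpha}\lesssim1,\qquad \E\|f\|^2\lesssim N^{-a}.
\end{equation}
When $\alpha>d/2$, the KR estimator of \citet{li2026} can serve as $\bar q$ instead.

\subsection{Reproducing kernels for an arbitrary design}

A cube of level $j$ is a dyadic cube of side $h_j=2^{-j}$. Only levels $j\le\log_2N/(2\alpha)$ occur. Let $\phi(x)\in\mathbb R^r$ list the monomials in $x$ of degree less than $\alpha$. For a list $\mathbf x=(x_i)$, put $G(\mathbf x)=\sum_i\phi(x_i)\phi(x_i)^\top$. Set $m_0=32r$ and $m=32rm_0$. We first peel each cube into layers on which polynomial interpolation is stable. This is related to the outlier removal of \citet{dunagan}.

\begin{lemma}[Layers]\label{lem:layers}
From one batch one can construct, for every level and every cube $A\subset Q^{d_x}$ of that level, sets $A=U_1\supset\dots\supset U_{\bar t+1}$ with $0\le\bar t<L$, matrices $G_t$, and numbers $\tilde\mu_t\ge L^4/n$ with the following properties. Outside a negligible event, $\mu(U_{\bar t+1})\le2L^4/n$, and for all $t\le\bar t$:
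\begin{enumerate}[label=(\alph*)]
\item the layer $V_t=U_t\setminus U_{t+1}$ equals $\{x\in U_t:\phi(x)\phi(x)^\top\preceq G_t\}$;
\item $\mu(U_{t+1})\le\mu(U_t)/2$ and $\tilde\mu_t/2\le\mu(U_t)\le2\tilde\mu_t$;
\item a list $\mathbf X$ of $m$ i.i.d.\ points from $\mu(\cdot\mid U_t)$ satisfies $\rho_t:=\Pr(G(\mathbf X)\succeq G_t)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G,G'$ be the matrices of two independent i.i.d.\ lists of lengths $s,s'$ from one law. The leverages $\phi^\top(G+G')^+\phi$ of all $s+s'$ points sum to at most $r$. By exchangeability, $\E\operatorname{tr}((G+G')^+G)\le rs/(s+s')$. If this trace is at most $1/2$, then $G\preceq G'$. Thus $\Pr(G\not\preceq G')\le1/16$ when $(s,s')$ is $(1,m_0)$ or $(m_0,m)$.

A \emph{candidate} for $G_t$ is the matrix of $m_0$ points from $\mu(\cdot\mid U_t)$. By Markov's inequality, with probability at least $1/2$ a candidate makes both $\mu(V_t\mid U_t)$ and $\rho_t$ at least $3/4$.

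Divide the batch into $L$ equal parts and use part $t$ at step $t$. Let $\tilde\mu_t$ be the empirical mass of $U_t$, and stop if $\tilde\mu_t<L^4/n$. Otherwise at least $L^3/2$ points lie in $U_t$. Use them to form $L$ candidates and $L$ further independent trials of each of the two events. Choose a candidate whose two empirical probabilities are at least $5/8$, and stop if there is none. By the Chernoff and Hoeffding bounds, outside a negligible event such a candidate exists and all the claimed bounds hold. Since the masses halve, the procedure stops before step $L$. There are polynomially many cubes, so a union bound completes the proof.
\end{proof}

From now on, condition on layers with these properties. Call $\mathbf x\in U_t^m$ \emph{accepted} if $G(\mathbf x)\succeq G_t$. For $x\in V_t$, define $w_i(x;\mathbf x)=\phi(x)^\top G(\mathbf x)^+\phi(x_i)$ if $\mathbf x$ is accepted, and $w_i=0$ otherwise. For an accepted list, $\phi(x)\phi(x)^\top\preceq G(\mathbf x)$. Hence $\sum_iw_i\phi(x_i)=\phi(x)$ and $\sum_iw_i^2\le1$. For $x$ in a level-$j$ layer $V_t$, set
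\[
\kappa_j(x,x')=\frac{m\,\one_{U_t}(x')}{\rho_t\,\mu(U_t)}\ \E\,w_1(x;x',X_2,\dots,X_m),
\qquad X_i\overset{\text{i.i.d.}}\sim\mu(\cdot\mid U_t).
\]
Set $\kappa_j(x,\cdot)=0$ if $x$ is in no layer. By symmetry, $\int\kappa_j(x,x')\phi(x')\,\mu(dx')=\phi(x)$ for $x\in V_t$. Also $|\kappa_j|\le2m/\mu(U_t)$.

Let $K_j(y,y')$ be the kernel of the $L^2(dy)$ projection onto piecewise polynomials of degree less than $\alpha$ on level-$j$ cubes. It is $O(h_j^{-d_y})$ and vanishes unless $y,y'$ share a cube. Let $\cK_j$ be the operator on $L^2(\lambda)$ with kernel $\kappa_j(x,x')K_j(y,y')$. Taylor's theorem gives
\begin{equation}\label{eq:approx}
|\cK_jf-f|(x,y)\lesssim h_j^\alpha\qquad\text{whenever $x$ lies in a level-$j$ layer.}
\end{equation}

\paragraph{An unbiased estimate of the kernel.}
Treat a fresh batch, for the moment, as an infinite sequence. Attach the arrival times of a rate-one Poisson process. Independently give each point the mark $t\ge1$ with probability $1/(2t^2)$, and otherwise no mark. The layer $V_t$ uses the points with mark $t$ that lie in $U_t$. Distinct layers of one level therefore use independent Poisson processes.

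To form one replicate, read lists of $m$ points until one is accepted, and let $\Theta$ be the elapsed time. Read $m-1$ further points $X_2,\dots,X_m$, and return
\[
\frac{\Theta}{2t^2}\,\one_{U_t}(x')\,w_1(x;x',X_2,\dots,X_m).
\]
Wald's identity gives $\E\Theta=2t^2m/(\rho_t\mu(U_t))$, so the replicate has mean $\kappa_j(x,x')$. Let $\hat\kappa_j$ be the average of $n_t=\lceil c'n\tilde\mu_t/t^2\rceil$ successive replicates. The variable $\Theta\mu(U_t)/t^2$ is uniformly sub-exponential. Consequently each replicate, and their average, obeys a bound
\begin{equation}\label{eq:envelope}
|\hat\kappa_j(x,x')|\le\Xi\,\frac{\one_{U_t}(x')}{\mu(U_t)},\qquad x\in V_t,
\end{equation}
where $\Xi$ depends on the layer and has bounded moments of every order.

Since $n_t\gtrsim L^2$, for small $c'$ all replicates finish by time $n/2$ and use at most $n$ points, outside a negligible event. If they do not, the rule returns $\hat\psi=0$. We may thus analyze the version with an infinite sequence. In the actual rule $|\hat\kappa_j|\le n$, which will give the polynomial bound on $\hat\psi$ used above.

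Let $\hK_j$ be $\cK_j$ with $\hat\kappa_j$ in place of $\kappa_j$. Using one more batch $(X_i,Y_i)_{i\le n}$, define the computable functions
\begin{align*}
\hat f_j(x,y)&=\frac1n\sum_i\hat\kappa_j(x,X_i)\Bigl[K_j(y,Y_i)-\int K_j(y,y')\bar q(X_i,y')\,dy'\Bigr],\\
F_j^*(x',y')&=\frac1n\sum_i\hat\kappa_j(X_i,x')\int K_j(y,y')F(X_i,y)\,dy ,
\end{align*}
where $F$ is any given function. Conditionally on $\hat\kappa_j$, their means are $\hK_jf$ and $\hK_j^*F$.

\begin{lemma}[Kernel bounds]\label{lem:kernel}
Condition also on $\bar q$. Suppose that every point of $S\subset Q^{d_x}$ lies in a level-$j$ layer with $t^2\le\Lambda$ and $t^2/(n\mu(U_t))\le\nu$. Let $F$ be nonrandom and vanish for $x\notin S$. Then, for $x\in S$:
\begin{enumerate}[label=(\alph*)]
\item $\Var\hat f_j(x,y)\lesssim\nu h_j^{-d_y}$, and for each fixed $s$ the $L^s$ norm of the random variable $(\hat f_j-\cK_jf)(x,y)$ is $O\bigl((\nu h_j^{-d_y})^{1/2}+\nu h_j^{-d_y}\bigr)$;
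\item $\Var\int F\hat f_j\,d\lambda$ and $\Var\int F\,\hK_jf\,d\lambda$ are $O(\Lambda\|F\|^2/n)$;
\item $\Var\int F(x,y)\hat f_j(x,y)\,dy\lesssim\nu\int F(x,y)^2dy$;
\item $\E\|\one_S(\hK_j-\cK_j)f\|^2\lesssim\Lambda\nu\|f\|^2$ and $\E\|\one_S\hK_jf\|^2\lesssim\min\{\Lambda\|f\|^2,\mu(S)\}$;
\item $\E\|F_j^*\|^2\lesssim\Lambda\|F\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The kernel $\one_{V_t}(x)\one_{U_t}(x')/\mu(U_t)$ has operator norm at most one on $L^2(\mu)$, and $K_j$ is a contraction. For fixed $t$ the sets $U_t$ of different cubes are disjoint, and at most $\Lambda$ values of $t$ occur. Thus \eqref{eq:envelope} gives
\[
\E\|\hK_j^*F\|^2\lesssim\Lambda\|F\|^2,\qquad \E\|\one_S\hK_jf\|^2\lesssim\Lambda\|f\|^2 .
\]
The second bound also holds for a single replicate. Averaging $n_t\gtrsim1/\nu$ replicates gives the first part of (d). Since $f$ is bounded, each replicate of $\hK_jf$ is uniformly $O(\Xi)$ on its layer. This completes (d).

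The same uniform bound controls the fluctuations due to $\hat\kappa_j$. In (a) they have $L^s$ norm $O(n_t^{-1/2})$, by Rosenthal's inequality. In (c) they have variance $O(n_t^{-1}\int F^2dy)$. In (b) the layers contribute independently, each with variance at most a constant times
\[
n_t^{-1}\Bigl(\int\one_{V_t}|F|\,d\lambda\Bigr)^2\lesssim\frac{t^2}n\|\one_{V_t}F\|^2 .
\]

Now fix $\hat\kappa_j$. Each quantity involving $\hat f_j$ is an average of $n$ i.i.d.\ terms. In (a), the terms are $O(\Xi h_j^{-d_y}/\mu(U_t))$ and have second moment $O(\Xi^2h_j^{-d_y}/\mu(U_t))$, so Bernstein's inequality applies. In (b) their second moment is $O(\|\hK_j^*F\|^2)$. In (c) it is $O(\Xi^2\int F^2dy/\mu(U_t))$. This proves (a)--(c). Finally,
\[
\E\|F_j^*\|^2\le\E\|\hK_j^*F\|^2+\frac1n\,\E\iiint\hat\kappa_j(x,x')^2F(x,y)^2\,dy\,\mu(dx)\,\mu(dx'),
\]
and (e) follows because $n\mu(U_t)\ge1$.
\end{proof}

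\subsection{Stratifying the design}

We divide the design into sets of mass $O(2^{-u})$, on which the effective sample size is $2^{-u}N$. Put $\gamma=(1+a)/2\in(a,1)$, and fix an integer $\bar l\ge\max\{3,2/a\}$. For each integer $0\le u\le\log_2(1/\eps)$, define
\[
\tau=2^{-u},\qquad N_u=\tau N,\qquad \eps_u=\min\{\eps\tau^{-\gamma},N_u^{-a}\},\qquad k_u=\eps_u^{-d/(2\alpha)}.
\]
Then $N_u\ge N^{1-\gamma}$, and \eqref{eq:range} implies
\begin{equation}\label{eq:epsu}
\eps_u\ge\max\{N_u^{-\gamma},N_u^{-3b/2}\},\qquad
k_u\le\tau^{1-a}k,\qquad
\eps_u^{-d_x/(2\alpha)}\le\frac{N_u}{\log^{C_*}N}.
\end{equation}
The first bound holds because $a\le\min\{\gamma,3b/2\}\le\gamma$. The second holds because $\eps_u\ge\eps\tau^{-a}$. For the third, suppose first that $\eps_u=N_u^{-a}$ or $\gamma d_x<2\alpha$. Then its left side is at most a fixed power of $N_u$ smaller than one. In the remaining case it is at most $\tau\eps^{-d_x/(2\alpha)}$, and \eqref{eq:range} applies.

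Suppressing the dependence on $u$, define
\[
j_*=\Bigl\lfloor\frac{\log_2N_u}{2\alpha+d}\Bigr\rfloor,\qquad
J_l=\frac{\log_2(1/\eps_u)}{l\alpha}\quad(2\le l\le\bar l),\qquad J=\lfloor J_2\rfloor\ge j_* .
\]
Let $\omega_j=(1+\operatorname{dist}(j,\{j_*,J_2,\dots,J_{\bar l}\}))^2$, so that $\sum_j\omega_j^{-1}\lesssim1$. Call $x$ \emph{$u$-regular} if, at every level $j_*\le j\le J$, it lies in a layer with
\[
2^{1-t}\ge\tau/\omega_j\qquad\text{and}\qquad\tilde\mu_t\ge\tau h_j^{d_x}/\omega_j .
\]
At level $j$, the layers that violate the first condition have total mass at most $\tau/\omega_j$, since $\mu(U_t)\le2^{1-t}\mu(A)$. In each cube, those that violate the second lie in the first violating set $U_t$, so their total mass is at most $2\tau/\omega_j$. Points in no layer have mass at most $2L^4h_j^{-d_x}/n\lesssim\tau/\omega_j$, by \eqref{eq:epsu} with $C_*\ge7$. Hence the points that are not $u$-regular have mass $O(\tau)$.

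Let $S_u$ consist of the $u$-regular points that are not regular for any smaller index. Let $S_\infty$ be the remaining set. These sets are known to the rule, and
\[
\mu(S_u)\lesssim\tau,\qquad\mu(S_\infty)\lesssim\eps .
\]
For real $j$, put $h_j=2^{-j}$, $\sigma_j^2=h_j^{-d}/N_u$ and $\eta_j^2=h_j^{-d_x}/N_u$. We have $\sigma_{j_*}\asymp h_{j_*}^\alpha\asymp N_u^{-a/2}$, and $h_j^\alpha\lesssim\sigma_j$ for $j\ge j_*$.

Write $\lessapprox$ for $\lesssim$ up to a fixed power of $1+u$ and of the weights $\omega_j$ at the levels involved. This power does not depend on $C_*$. On $S_u$, Lemma~\ref{lem:kernel} applies at each level $j_*\le j\le J$, with $\Lambda\lessapprox1$ and $\nu\lessapprox\eta_j^2$.

\subsection{The critic}

On $S_u\times Q^{d_y}$, let $q$ be $\bar q+\hat f_{j_*}$ clipped to $[c_0,B_1]$, computed from two batches reserved for this purpose. On $S_\infty\times Q^{d_y}$, let $q=1$. For $x\in S_u$, put $\zeta=1+|p-q|/h_{j_*}^\alpha$. By \eqref{eq:approx} and Lemma~\ref{lem:kernel}(a), for every fixed $s$,
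\begin{equation}\label{eq:zeta}
\E[\zeta(x,y)^s\mid\bar q]\lesssim(1+u)^{C_s}.
\end{equation}
Define $\psi_1(x,y)=\log q(x,y)+1-\int q(x,y')\,dy'$. Then $P\psi_1=\int[\Phi(q)+\Phi'(q)(p-q)]\,d\lambda$, and
\begin{equation}\label{eq:linear}
\E\|\psi_1-\log p\|^2\lesssim\E\|p-q\|^2\lesssim\eps+\sum_u(1+u)^C\tau N_u^{-a}\lesssim N^{-a}\le k/N .
\end{equation}
The functions $W_l=\Phi^{(l)}(q)/l!$ are bounded. Taylor's theorem gives
\begin{equation}\label{eq:taylor}
\Psi=P\psi_1+\sum_u\sum_{l=2}^{\bar l}\int\one_{S_u}W_l\,(p-q)^l\,d\lambda+\mathrm{Rem}.
\end{equation}
By \eqref{eq:zeta} and the choice of $\bar l$, the root mean square (RMS) of $\mathrm{Rem}$ is at most a constant times $\eps+\sum_u(1+u)^C\tau/N_u\lesssim\eps$.

Fix $u$. On $S_u$, write $p-q=\sum_{j=j_*}^{J+1}D_j$, where
\[
D_{j_*}=\bar q-q+\cK_{j_*}f,\qquad D_j=(\cK_j-\cK_{j-1})f\quad(j_*<j\le J),\qquad D_{J+1}=f-\cK_Jf .
\]
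Let $E_j=\sum_{i>j}D_i$, which equals $f-\cK_jf$ for $j\le J$. By \eqref{eq:approx}, $|D_j|+|E_j|\lesssim\zeta h_j^\alpha$.

Expand $(p-q)^l$ over sorted tuples of levels and sum over the largest index. This gives
\[
(p-q)^l=\sum_{\bj}D_{j_1}\cdots D_{j_{l-1}}\,\Omega_{\bj},\qquad
\Omega_{\bj}=c_{\bj}D_j+c'_{\bj}E_j .
\]
Here $\bj=(j_1\le\dots\le j_{l-1})$, we abbreviate $j=j_{l-1}$, and $c_{\bj},c'_{\bj}\in[0,l!]$ are known multinomial coefficients. Put
\[
\mathcal T_{\bj}=\int\one_{S_u}W_lD_{j_1}\cdots D_{j_{l-1}}\Omega_{\bj}\,d\lambda,\qquad
s=j-J_l,\qquad \Delta=\sum_{i\le l-2}(j-j_i).
\]
We \emph{retain} $\bj$ if $j\le J$ and $(l-\tfrac12)s\le\Delta$.

Each term has RMS at most a constant times
\[
(1+u)^C\tau\,h_{j_1}^\alpha\cdots h_{j_{l-2}}^\alpha h_j^{2\alpha}=(1+u)^C\tau\eps_u2^{-\alpha(ls-\Delta)}.
\]
The bounds with $j=J+1$ sum to $O((1+u)^C\tau\eps_u)$, since $h_J^{2\alpha}\lesssim\eps_u$. Every other discarded term has $s>0$ and $ls-\Delta>s/2$, and there are $O((1+s)^l)$ such terms for each $s$. Hence
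\begin{equation}\label{eq:dropped}
\sum_{\bj\text{ discarded}}(\E\mathcal T_{\bj}^2)^{1/2}\lesssim(1+u)^C\tau\eps_u .
\end{equation}

For a retained term, form $\hat D_{j_i}$ by replacing each $\cK f$ in $D_{j_i}$ by the corresponding $\hat f$. Use a separate pair of batches for each position $i$, and let
\[
F=\one_{S_u}W_l\,\hat D_{j_1}\cdots\hat D_{j_{l-1}} .
\]
Write the last factor as $\Omega_{\bj}=\Omega^0+e_0f+e_1\cK_jf+e_2\cK_{j-1}f$. The constants $e_i$ and the function $\Omega^0$ are known and bounded. We have $\Omega^0=0$ if $j>j_*$, and $e_2=0$ if $j=j_*$. With one more pair of batches, define
\[
H=e_0F+e_1F_j^*+e_2F_{j-1}^*,\qquad
\psi_{\bj}(x,y)=H(x,y)+\int(F\Omega^0-H\bar q)(x,y')\,dy' .
\]
Then $P\psi_{\bj}=\int(Hf+F\Omega^0)\,d\lambda$, whose conditional mean given $\bar q$ and $q$ is $\mathcal T_{\bj}$. The critic is
\[
\hat\psi=\psi_1+\sum_u\sum_{l=2}^{\bar l}\sum_{\bj\text{ retained}}\psi_{\bj}.
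\]
Different terms and strata reuse the same batches, since we combine their errors by the triangle inequality. The number of batches is therefore bounded.

\subsection{Error of one term}

\begin{lemma}\label{lem:term}
For a retained term, let $\Pi=\prod_{i\le l-2}\sigma_{j_i}$. Then
\[
\bigl(\E\|\psi_{\bj}\|^2\bigr)^{1/2}\lessapprox\sqrt\tau\,\Pi\sigma_j,\qquad
\bigl(\E(P\psi_{\bj}-\mathcal T_{\bj})^2\bigr)^{1/2}\lessapprox\frac{\tau\,\Pi h_j^\alpha}{\sqrt{N_u}}+N^{-\gamma}\,\Pi\eta_j .
\]
\end{lemma}

\begin{proof}
We first condition on $\bar q$ and $q$. The fluctuations $\hat D-D$ and the functions $\hK f$ used in this term do not depend on the batches reserved for $q$. So \eqref{eq:zeta} removes all powers of $\zeta$ below when we average over those batches. We then average over $\bar q$ using \eqref{eq:pilot}.

By Lemma~\ref{lem:kernel}(a), $\E\hat D_{j_i}^2\lessapprox\zeta^2\sigma_{j_i}^2$ pointwise. Independence gives $\E\|F\|^2\lessapprox\tau\Pi^2\sigma_j^2$, and Lemma~\ref{lem:kernel}(e) proves the first claim.

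Let $\bar F=\one_{S_u}W_l\prod_iD_{j_i}$, so $|\bar F|\lesssim\zeta^{l-1}\Pi h_j^\alpha$. Let $\hat\Omega$ be $\Omega=\Omega_{\bj}$ with each $\cK$ replaced by the operator $\hK$ used in $H$. Then
\[
P\psi_{\bj}-\mathcal T_{\bj}=\int\bar F(\hat\Omega-\Omega)\,d\lambda+\int(F-\bar F)\hat\Omega\,d\lambda+\Bigl(P\psi_{\bj}-\int F\hat\Omega\,d\lambda\Bigr).
\]
It suffices to show that each of the three terms has second moment
\begin{equation}\label{eq:three}
\lessapprox\frac{\Pi^2}N\bigl(\tau h_j^{2\alpha}+\eta_j^2N^{-a}\bigr).
\end{equation}

\emph{(a) First term.} Lemma~\ref{lem:kernel}(b) gives the bound $\E\|\bar F\|^2/N\lessapprox\tau\Pi^2h_j^{2\alpha}/N$.

\emph{(b) Second term.} Telescope from the coarsest factor to the finest:
\begin{equation}\label{eq:telescope}
F-\bar F=\sum_{i=1}^{l-1}F^{(i)}(\hat D_{j_i}-D_{j_i}),\qquad
F^{(i)}=\one_{S_u}W_l\prod_{i'<i}\hat D_{j_{i'}}\prod_{i'>i}D_{j_{i'}} .
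\end{equation}
For $i'>i$ we have $|D_{j_{i'}}|\lesssim\zeta h_{j_{i'-1}}^\alpha\lesssim\zeta\sigma_{j_{i'-1}}$. Hence $\E(F^{(i)})^2\lessapprox\zeta^{2l}\Pi^2$ pointwise. In particular, the largest noise level $\sigma_{j_{l-1}}$ does not appear as an extra factor. The three functions $F^{(i)}$, $\hat D_{j_i}$ and $\hat\Omega$ are conditionally independent. Lemma~\ref{lem:kernel}(b) therefore gives the bound $\Pi^2\,\E\|\one_{S_u}\zeta^l\hat\Omega\|^2/N$. Now use $|\Omega|\lesssim\zeta h_j^\alpha$ and the first part of Lemma~\ref{lem:kernel}(d) to obtain \eqref{eq:three}.

\emph{(c) Third term.} For $j'\in\{j-1,j\}$,
\[
\int F_{j'}^*f\,d\lambda=\frac1n\sum_i\int(F\,\hK_{j'}f)(X_i,y)\,dy .
\]
The third term is a combination of the deviations of these averages from their conditional means. Each deviation has second moment at most $n^{-1}\E\int(\int F\,\hK_{j'}f\,dy)^2d\mu$. For fixed $x$, separate $\bar F$, and apply \eqref{eq:telescope} and Lemma~\ref{lem:kernel}(c) to $F-\bar F$. Since $\eta_{j_i}\le\eta_j$, this gives the bound
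\[
\lessapprox\frac{\Pi^2}N\,(h_j^{2\alpha}+\eta_j^2)\ \E\|\one_{S_u}\hK_{j'}f\|^2 .
\]
By Lemma~\ref{lem:kernel}(d), the last expectation is $\lessapprox\min\{\tau,N^{-a}\}$. This proves \eqref{eq:three}.
\end{proof}

\subsection{Summation}

Fix $u$ and $l$. We first evaluate the bounds of Lemma~\ref{lem:term} with all indices equal to $J_l$, and then sum around this point.

By \eqref{eq:epsu}, $k_u\le N_u^3$. Therefore
\begin{equation}\label{eq:A}
\sigma_{J_l}^{2(l-1)}=\frac{k_u}{N_u}\Bigl(\frac{k_u^{1/l}}{N_u}\Bigr)^{l-2}\le\frac{k_u}{N_u}.
\end{equation}
For $l\ge3$ we also have
\begin{equation}\label{eq:B}
N_u^{-1/2}\sigma_{J_l}^{l-2}h_{J_l}^\alpha\le\eps_u .
\end{equation}
Indeed, \eqref{eq:B} is equivalent to $\eps_u^{\chi_l}\ge N_u^{-1}$, where
\[
\chi_l=\frac2l+\frac{(l-2)d}{l(l-1)\alpha}\le\frac23+\frac d{6\alpha}=\frac2{3b},
\]
so it follows from \eqref{eq:epsu}. Finally,
\begin{equation}\label{eq:C}
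N^{-\gamma}\sigma_{J_l}^{l-2}\eta_{J_l}\le\eps\log^{-C_*/2}N .
\end{equation}
For $l=2$ this follows from the last bound in \eqref{eq:epsu}. For $l\ge3$ that bound gives $\eta_{J_l}\le N_u^{-1/6}$. Since $h_{J_l}^\alpha=\eps_u^{1/l}\ge N_u^{-\gamma/3}$, we get $\eta_{J_l}\le N_u^{a/6}h_{J_l}^\alpha$. By \eqref{eq:B}, the left side of \eqref{eq:C} is at most $\tau^\gamma N_u^{-a/3}\eps_u\le N_u^{-a/3}\eps$, which suffices.

Each of $\Pi\sigma_j$, $\Pi\eta_j$ and $\Pi h_j^\alpha$ equals its value at $(J_l,\dots,J_l)$ times $2^{\beta s-d\Delta/2}$. The respective exponents are
\[
\beta=\frac{(l-1)d}2,\qquad\beta=\frac{(l-2)d+d_x}2,\qquad\beta=\frac{(l-2)d}2-\alpha .
\]
The weights $\omega$, and the number of tuples with given $(s,\Delta)$, grow at most polynomially in $|s|+\Delta$. If $\beta>0$, the weighted sum of $2^{\beta s-d\Delta/2}$ over retained terms is bounded. For $s\le0$ this is immediate. For $s>0$, retention gives $s\le\Delta$ and $\beta s-d\Delta/2\le-d\Delta/(4l-2)$.

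Only the third exponent can be nonpositive. In that case use
\[
\Pi h_j^\alpha\asymp N_u^{-(l-1)a/2}\,2^{\beta(j-j_*)-d\Delta/2},
\]
with weights polynomial in $j-j_*$. The weighted sum is $O(N_u^{-a/2})$. For $l=2$ this holds because $\beta=-\alpha<0$. For $l\ge3$ the extra power of $N_u$ absorbs any power of $\log N$. After division by $\sqrt{N_u}$, the sum is $O(N_u^{-\gamma})=O(\eps_u)$.

Combining these sums with \eqref{eq:taylor} and \eqref{eq:dropped} gives
\[
\bigl(\E(P\hat\psi-\Psi)^2\bigr)^{1/2}\lesssim\eps+\sum_u(1+u)^C\bigl(\tau\eps_u+\eps\log^{-C_*/2}N\bigr)\lesssim\eps .
\]
In the last step, $\tau\eps_u\le2^{-(1-\gamma)u}\eps$, there are $O(\log N)$ strata, and $C_*$ is chosen large. Similarly, \eqref{eq:A} and \eqref{eq:epsu} give
\[
\bigl(\E\|\hat\psi-\psi_1\|^2\bigr)^{1/2}\lesssim\sum_u(1+u)^C\sqrt{k_u/N}\lesssim\sqrt{k/N}.
\]
Together with \eqref{eq:linear}, this proves \eqref{eq:goal}. \qed

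\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

We use the standard bump perturbations, as in \citet{birge}. Fix $g_0\in C_c^\infty(0,1)$ with $|g_0|\le1$, $\int g_0=0$ and $\int g_0^3\ne0$. Put $g(z)=\prod_{i=1}^dg_0(z_i)$. For $1/h\in\mathbb N$, divide $Q^d$ into $k=h^{-d}$ cells, and let $g_i$ be the copy of $g$ rescaled to cell $i$. With $\mu$ uniform and $\delta=c_1h^\alpha$, define
\[
p_\theta=1+\delta\sum_{i=1}^k\theta_ig_i,\qquad\theta\in[-2,2]^k .
\]
For a small constant $c_1$, the resulting laws $P_\theta$ belong to $\mathcal P$. Both marginals are uniform, and every cell has mass $1/k$. Thus
\[
I(\theta)=\frac1k\sum_i\Gamma(\delta\theta_i),\qquad
\Gamma(t)=\int\Phi(1+tg)=\frac{t^2}2\int g^2-\frac{t^3}6\int g^3+O(t^4).
\]
Given the training data and the auxiliary randomness, $P_\theta\hat\varphi=\beta_0+\sum_i\beta_i\theta_i$ for known coefficients $\beta_i$. The likelihood factors over cells, so a product prior has a product posterior.

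For the bound $T^{-1}$, take $k=1$ and $\theta\in\{1,1+T^{-1/2}\}$. The two values of MI differ by order $T^{-1/2}$, and the KL divergence between the $T$-sample laws is bounded. Le Cam's two-point inequality applies.

\subsection{The term $N^{-1-a}$}

Take $1/h=\lceil N^{1/(2\alpha+d)}\rceil$, so $N\delta^2/k\le c_1^2$. Let the $\theta_i$ be independent and uniform on $\{-1,0,1\}$. The Bayes risk is at least the expected posterior variance, so
\[
\eps(\hat\varphi)^2\ge\sum_i\E\Var\bigl(\Gamma(\delta\theta_i)/k-\beta_i\theta_i\mid\text{data}\bigr).
\]
Whatever the value of $\beta_i$, the function inside the variance has second difference $(\Gamma(\delta)+\Gamma(-\delta))/k\gtrsim\delta^2/k$. Its variance is therefore $\gtrsim\varpi_i\delta^4/k^2$, where $\varpi_i$ is the smallest of the three posterior probabilities.

Let $\mathbb Q_\vartheta$ be the law of the observations in cell $i$ when $\theta_i=\vartheta$. Then $\E\varpi_i=\frac13\int\min_\vartheta d\mathbb Q_\vartheta$. This is at least $1/6$ by Pinsker's inequality, since $\mathrm{KL}(\mathbb Q_{\pm1}\|\mathbb Q_0)\le N\delta^2/k\le c_1^2$. Hence $\eps(\hat\varphi)^2\gtrsim\delta^4/k\asymp N^{-1-a}$.

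\subsection{Part (ii)}

Let the $\theta_i$ be independent uniform signs, and suppose $N^2\delta^4\le k$. Write $Z_i=(X_i,Y_i)$ and $\mathcal L_n=\E_\theta\prod_{i\le n}p_\theta(Z_i)$. This is a martingale under $P_0$. If $\theta'$ is an independent copy of $\theta$, then
\[
\E_0\mathcal L_n^2=\E(1+\xi)^n,\qquad\xi=\frac{\delta^2\int g^2}k\sum_i\theta_i\theta_i' .
\]
The variable $\xi$ is centered and sub-Gaussian with variance proxy $O(\delta^4/k)$. Hence
\begin{equation}\label{eq:chi}
\E_0\mathcal L_N^2\le\exp(CN^2\delta^4/k),
\end{equation}
and
\[
\E_0(\mathcal L_{N+1}-\mathcal L_N)^2=\E\bigl[\xi\bigl((1+\xi)^N-1\bigr)\bigr]\le N\,\E\bigl[\xi^2e^{N|\xi|}\bigr]\lesssim N\delta^4/k .
\]
Let $v=\E_0\Var_{P_0}(\hat\varphi)$, which we may assume finite. The mean of $P_\theta\hat\varphi$ over the prior and the training sample equals
\[
\E_0[\mathcal L_{N+1}\hat\varphi(Z_{N+1})]
=\E_0[\mathcal L_NP_0\hat\varphi]+\E_0\bigl[(\mathcal L_{N+1}-\mathcal L_N)(\hat\varphi(Z_{N+1})-P_0\hat\varphi)\bigr].
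\]
The left side is within $\eps$ of the prior mean of $I(\theta)$, which has order $\delta^2$. Since $I(0)=0$, we also have $\E_0(P_0\hat\varphi)^2\le\eps^2$. The Cauchy--Schwarz inequality gives
\[
\delta^2\le C\eps+C\delta^2\sqrt{Nv/k}.
\]
Choose $h$ so that $2C\eps\le\delta^2\lesssim\eps$. Then $k\asymp\eps^{-d/(2\alpha)}$ and $N^2\delta^4/k\asymp N^2\eps^{2/b}\le c^{2/b}$. So the condition $N^2\delta^4\le k$ holds when $c$ is small, and we conclude that $v\gtrsim k/N$.

\subsection{Two priors against an affine estimate}

The remaining terms follow from a version of the two-prior method adapted to critics.

\begin{lemma}\label{lem:affine}
Let $\theta\mapsto P_\theta\in\mathcal P$ be affine. Consider two priors, labeled $+$ and $-$, with product posteriors. Let $m_i^\pm$ and $v_i^\pm$ be the posterior means and variances, and let $\mathbb Q_\pm$ be the laws of the training sample. Let $I_\pm$ be the prior means of MI, and put $\Delta_I=|I_+-I_-|$. Suppose that the prior variances of MI are at most $\Delta_I^2/100$, and that
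\[
\sum_i(m_i^+-m_i^-)^2/v_i^+\le1
\]
on an event $E$ with $(\mathbb Q_+\wedge\mathbb Q_-)(E)\ge1/2$. Then $\eps(\hat\varphi)\ge\Delta_I/10$.
\end{lemma}

\begin{proof}
The posterior mean of $(P_\theta\hat\varphi-I_\pm)^2$ is
\[
r_\pm=\Bigl(\beta_0+\sum_i\beta_im_i^\pm-I_\pm\Bigr)^2+\sum_i\beta_i^2v_i^\pm .
\]
On $E$, the Cauchy--Schwarz inequality gives $|\sum_i\beta_i(m_i^+-m_i^-)|\le\sqrt{r_+}$. Thus $\Delta_I\le2\sqrt{r_+}+\sqrt{r_-}$, so $r_++r_-\ge\Delta_I^2/5$. Integrating over $E$ shows that $\E(P_\theta\hat\varphi-I_\pm)^2\ge\Delta_I^2/20$ under one of the priors. Replacing $I_\pm$ by $I(\theta)$ changes the RMS by at most $\Delta_I/10$.
\end{proof}

\subsection{The term $N^{-3b}$}

We may assume $\alpha<d/4$, since otherwise $3b>1+a$. Take $1/h=\lceil N^{2/(4\alpha+d)}\rceil$. Then $k\ge N$ and $N^2\delta^4/k\le c_1^4$. Under the prior $+$, let each $\theta_i$ equal $2$ with probability $1/3$ and $-1$ otherwise. Let the prior $-$ be its reflection. Both have mean zero and variance two, and their third moments are $\pm2$. Hence $\Delta_I\asymp\delta^3$. The prior variances of MI are $O(\delta^4/k)=o(\delta^6)$.

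The bound \eqref{eq:chi} also holds for these priors. For small $c_1$, it puts $\mathbb Q_+$ and $\mathbb Q_-$ within total variation distance $1/4$.

Let $n_i$ be the number of observations in cell $i$. Since $k\ge N$, we have $\max_in_i\le\log N$ with probability $1-o(1)$. Work on this event. The likelihood of cell $i$ is a polynomial $\ell_i(\vartheta)=\sum_se_s\vartheta^s$ with $e_0=1$ and $|e_s|\le\binom{n_i}s\delta^s$. It is uniformly $1+o(1)$ on $[-2,2]$, so $v_i^+\ge1$.

The posterior means are $m_i^\pm=\E_\pm[\vartheta\ell_i]/\E_\pm\ell_i$. Because two moments match, the differences of the numerators and of the denominators involve only the $e_s$ with $s\ge2$. Therefore $|m_i^+-m_i^-|\lesssim n_i(n_i-1)\delta^2$. The counts are binomial with mean $N/k\le1$, so
\[
\E\sum_in_i^2(n_i-1)^2\delta^4\le CN^2\delta^4/k\le Cc_1^4 .
\]
The constants in the last two bounds do not depend on $c_1$. For small $c_1$, Markov's inequality shows that the condition in Lemma~\ref{lem:affine} holds with $\mathbb Q_+$-probability at least $3/4$. The lemma gives $\eps(\hat\varphi)^2\gtrsim\delta^6\asymp N^{-3b}$.

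\subsection{The design term}

Here we apply moment matching \citep{lepski,wu} to the masses of $X$, in the spirit of \citet{zeng}. In this subsection let $L=\lceil\log N\rceil$, $w=L^{-2}$ and $\delta=c_1N^{-\alpha/d_x}$. Put $g_Y(y)=\prod_ig_0(y_i)$ and $\Gamma_Y(t)=\int\Phi(1+tg_Y)$.

Choose $2N$ points $x_i,x_i'\in Q^{d_x}$ separated by order $N^{-1/d_x}$. For $\theta\in[w,1]^N$, give them masses $\theta_i/(2N)$ and $(2-\theta_i)/(2N)$, and set
\[
p(x_i,y)=1+\frac{\delta w}{\theta_i}\,g_Y(y),\qquad p(x_i',y)=1 .
\]
Disjoint bumps around the $x_i$ extend $p$ to an admissible function. The joint law is affine in $\theta$, each pair has mass $1/N$, and $\pi_Y=1+\delta wg_Y/2$ is fixed. Consequently,
\[
I(\theta)+\Gamma_Y(\delta w/2)=\frac1{2N}\sum_i\theta_i\,\Gamma_Y\Bigl(\frac{\delta w}{\theta_i}\Bigr)
=\frac{\delta^2w^2\int g_Y^2}{4N}\sum_i\frac1{\theta_i}+O(\delta^3).
\]

Let $t_s=(s/L)^2$ and $b_s=\prod_{s'\ne s}(t_s-t_{s'})^{-1}$ for $1\le s\le L$. These divided-difference weights annihilate polynomials of degree at most $L-2$. They also satisfy
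\[
\Bigl|\sum_s\frac{b_s}{t_s}\Bigr|=\prod_st_s^{-1},\qquad
|b_s|\prod_{s'}t_{s'}=\frac{2t_s(L!)^2}{(L-s)!\,(L+s)!}\le2 .
\]
The normalized positive and negative parts of $(b_s)$ are thus two laws on $[w,1]$ whose first $L-2$ moments agree. Their means of $1/\vartheta$ differ by at least $1/L$. Use their $N$-fold products as priors. Then $\Delta_I\gtrsim\delta^2L^{-5}$, and the prior variances of MI are $O(\delta^4/N)$.

Every pair receives at most $L-3$ observations with probability at least $1-N/(L-2)!=1-o(1)$. On this event, the likelihood factor of pair $i$ is a polynomial in $\theta_i$ of degree at most $L-3$. So $\mathbb Q_+$ and $\mathbb Q_-$ agree on the event, and $m_i^+=m_i^-$ for every $i$. Lemma~\ref{lem:affine} gives $\eps(\hat\varphi)^2\gtrsim N^{-4\alpha/d_x}\log^{-10}N$. This completes part (i) and the proof of Proposition~\ref{prop:lower}. \qed

\end{document}
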